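\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{R_{\mathsf{perm}}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{On the Asymptotic Factor-Two Gap of the Permutation Bound for Data Shuffling with No Excess Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node redistributes $N$ data points among $K$ workers over a shared link, and each worker stores only its current batch. For this setting, Attia and Tandon gave a lower bound on the communication overhead of any shuffle in terms of a permutation of the workers, and proved that it is exact for the worst-case shuffle. Uncoded delivery is always within a factor of two of their bound. We ask how much of this factor can be recovered by coding.

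We show that for some shuffles asymptotically none of it can. We prove a new converse for shuffles whose moves can be drawn in Euclidean space so that nearby moves are almost orthogonal. It holds for arbitrary nonlinear codes and, once the shuffle is fixed, for data points of every size. For example, place the workers on a hypercube and let the batch size $N/K$ tend to infinity as $(\log K)^{o(1)}$. Then almost every shuffle that moves each point to a neighboring worker needs overhead $(1-o(1))N$, while the permutation bound gives only $(\frac12+o(1))N$. More generally, the largest ratio of the optimal overhead to the permutation bound tends to two if and only if both $K$ and $N/K$ tend to infinity. When $N/K\le(\ln K/\ln\ln K)^{1/3}$, this ratio is $2-\Theta(\sqrt{K/N})$.
\end{abstract}

\section{Introduction}
Distributed learning algorithms often reassign the training data to the workers between two passes. The master node must then deliver a new batch to every worker. Over a shared link it can use the old batches as side information, so that one coded symbol serves several workers \cite{Lee}.

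Attia and Tandon \cite{AT} showed that this is possible even with \textit{no excess storage}, when a worker keeps nothing but its current batch. They also proved a converse for every shuffle: list the workers in any order, and count the points that move forward in the list. We call the largest such count the \textit{permutation bound}. It equals the optimal overhead $(K-1)N/K$ of the worst-case shuffle, in which whole batches are passed around a cycle.

For a shuffle that scatters the batches, the permutation bound can be close to $N/2$ while the known schemes send close to $N$ symbols. The two are never further apart than this. Such a gap could mean that better codes exist, perhaps nonlinear ones acting on very long data points, or that the converse is weak. We show that the converse can be responsible for the whole gap.

\vspace{5pt}
\noindent\textit{\textbf{Main Contributions:}} All results concern the no-excess storage model, and allow arbitrary encoders and decoders.

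$\bullet$ We prove a geometric lower bound on the overhead of a given shuffle (Theorem~\ref{th:1}). It is independent of the size of the data points, and uses only Shannon-type inequalities.

$\bullet$ We determine the asymptotically optimal overhead of random local shuffles (Theorem~\ref{th:2}). Here the workers are labeled by $m$-bit strings, and each point moves by Hamming distance $k$. If $k=o(m)$ and the batch size tends to infinity as $\binom mk^{o(1)}$, then with high probability the optimum is $(1-o(1))N$ and the permutation bound is $(\frac12+o(1))N$.

$\bullet$ We bound from both sides the largest ratio of the optimal overhead to the permutation bound (Theorem~\ref{th:3}). Its supremum over all $K$ and $N$ is exactly two.

\vspace{5pt}
\noindent\textit{\textbf{Related work:}} The worst-case overhead with excess storage was studied in \cite{AT2,EM}. Elmahdy and Mohajer \cite{EM} also found the optimum for every shuffle when $N=K$, under uncoded storage. A given shuffle with no excess storage is an index coding problem in which each message is known to one receiver and wanted by one receiver, and the permutation bound is the acyclic subgraph bound of \cite{BBJK}. Yu and Neely \cite{YN} showed that coding along cycles attains it for at most four workers. Mareedu and Krishnan \cite{MK}, using a theorem of Seymour \cite{Sey96}, showed the same when the graph of moves has no minor in the Petersen family. They also observed that packing disjoint cycles does not always meet the bound. With no excess storage, none of these works gives a converse larger than the permutation bound.

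For general index coding, Blasiak, Kleinberg and Lubetzky \cite{BKL} showed that the acyclic bound can be loose by an unbounded factor. Their messages are known to many receivers, so their instances are not shuffles. In undirected multiple-unicast networks, coding is now known to beat routing \cite{ZLL}, and Cao \cite{Cao} proved an $\Omega(\sqrt{\log n})$ gap between the cut bound and the coding capacity for $n$ sessions. That converse follows the causal order of the transmissions, whereas the decoding constraints of a shuffle are cyclic.

Two earlier ideas guided our proof, although it uses neither as a result. Sweeping a front through a graph is suggested by spatial coupling \cite{KRU}. Comparing vertex entropies with edge entropies is analogous to the maximum excess of Friedman \cite{Fri}, who treats linear constraints on covers of a graph under a girth condition that grows with the dimensions. In our bound the geometric condition does not depend on the alphabet.

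\section{System Model}
We use the model of \cite{AT}. The data-set $A$ consists of $N$ independent points, each uniform on $\{0,1\}^d$. There are $K$ workers, and the batch size $s=N/K$ is a positive integer. A \textit{shuffle} is a pair of partitions $(A^t_v)_v$ and $(A^{t+1}_v)_v$ of the points into batches of size $s$, indexed by the workers. Worker $v$ stores $A^t_v$ and needs $A^{t+1}_v$.

The master node broadcasts a function $X$ of $A$ such that
\begin{equation}\label{eq:decode}
H(A^{t+1}_v\mid A^t_v,X)=0\qquad\text{for every worker }v.
\end{equation}
The overhead of this scheme is $R=H(X)/d$. The optimal overhead $R^*$ of the shuffle is the infimum of $R$ over all schemes \textit{and all} $d\ge1$. A lower bound on $R^*$ therefore holds for every $d$, however large $d$ is compared with $N$. The schemes that we use work for every $d$, so our theorems also hold if $d$ is fixed.

Throughout, $c$, $C$ and $C_0$ denote positive absolute constants.

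\section{Properties of Shuffles and Their Embeddings}
We first recall the quantities of \cite{AT}, and then introduce the geometric notion behind our converse.

\begin{definition}[Shuffle Matrix and Permutation Bound]\normalfont
The shuffle matrix has entries $S_{v,u}=|A^t_v\cap A^{t+1}_u|$. The permutation bound is
\begin{equation}
\Rp=\Rp(S)=\max_\sigma\sum_{i<j}S_{\sigma_i,\sigma_j},
\end{equation}
where $\sigma$ ranges over the orderings of the workers. We write $\Gamma(K,s)$ for the maximum of $R^*/\Rp$ over the shuffles with $K$ workers and batch size $s$ that move at least one point.
\end{definition}

\begin{remark}\label{rem:two}\normalfont
Suppose that a shuffle moves $M$ points. Then
\begin{equation}\label{eq:sandwich}
M/2\le\Rp\le R^*\le M.
\end{equation}
The first inequality follows by comparing an ordering with its reverse. The second is \cite[Theorem~2]{AT}, and the third is uncoded delivery. Hence $1\le\Gamma(K,s)\le2$.
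\end{remark}

In what follows, $G$ is a directed graph without loops whose vertices are workers. \textit{Paths and distances in $G$ ignore the directions of the arcs.} Fix an integer $\ell\ge1$. For an arc $e$ and an end $v$ of $e$, let $T(e,v)$ be the set of vertices within distance $\ell$ of $v$ in $G-e$. In particular $v\in T(e,v)$.

\begin{definition}[Locally Orthogonal Graph]\label{def:orth}\normalfont
Let $0\le\delta<1/2$. The graph $G$ is \textit{$(\ell,\delta)$-orthogonal} if its vertices can be mapped to distinct points $z_v$ of a Euclidean space so that the following holds. For every arc $e$ and each end $v$ of $e$, with $u$ the other end,
\begin{equation}\label{eq:orth}
\|z_u-z_v\|=1,\qquad
|\langle z_u-z_v,\,z_w-z_v\rangle|\le\delta\quad\text{for all }w\in T(e,v).
\end{equation}
\end{definition}

\begin{remark}[Side Separation Property]\normalfont
Applying (\ref{eq:orth}) at both ends of $e$ gives
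\begin{equation}\label{eq:sides}
\langle z_u-z_v,\,z_w-z_v\rangle\in
\begin{cases}
[-\delta,\delta],& w\in T(e,v),\\
[1-\delta,1+\delta],& w\in T(e,u).
\end{cases}
\end{equation}
Since $\delta<1/2$, the two \textit{sides} $T(e,v)$ and $T(e,u)$ are disjoint. In particular, two vertices are joined by at most one arc. Note also that deleting arcs preserves $(\ell,\delta)$-orthogonality.
\end{remark}

\begin{definition}[Local Shuffle]\normalfont
Let $K=2^m$, identify the workers with $\{0,1\}^m$, and let $1\le k\le m$. A shuffle is \textit{$k$-local} if every point moves to a worker at Hamming distance exactly $k$ from its current worker. A \textit{random $k$-local shuffle} is chosen uniformly among these, with the old batches fixed.
\end{definition}

\section{Main Results}
Our first theorem is the general converse. The other two are derived from it.

\begin{theorem}\label{th:1}
Let $G$ be an $(\ell,\delta)$-orthogonal graph with arc set $E$, and let $b\ge1$ be an integer. Every shuffle with $S_{v,u}\ge b$ for all arcs $v\to u$ of $G$ satisfies
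\begin{equation}
R^*\ge\Big(1-4\delta-\frac4{\sqrt\ell}\Big)\,b\,|E|.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
Let $K=2^m$ and $1\le k\le m$, and let $\theta$ be any number with
\begin{equation}\label{eq:theta}
\theta\ge k/m,\qquad (\mathrm e\,\theta m/k)^{\theta k}\ge2s.
\end{equation}
With probability at least $1-2\mathrm e^{-K}$, a random $k$-local shuffle satisfies
\begin{equation}\label{eq:th2}
R^*\ge(1-18\,\theta^{1/3})(N-K),\qquad
\Rp\le\Big(\frac12+C\sqrt{\frac{\ln(2s)}{s}}\Big)N.
\end{equation}
In particular, if $m\to\infty$, $k=o(m)$, $s\to\infty$ and $\ln s=o\big(\ln\binom mk\big)$, then with probability tending to one,
\[
R^*=(1-o(1))N\qquad\text{and}\qquad \Rp=(\tfrac12+o(1))N.
\]
\end{theorem}

\begin{theorem}\label{th:3}
For all $K\ge16$ and $s\ge1$,
\begin{equation}\label{eq:th3}
c\left(\frac1{\sqrt s}+\frac1{\ln K\,\ln\ln K}\right)
\le 2-\Gamma(K,s)\le
C\left(\frac1{\sqrt s}+\Big(\frac{\ln\ln K}{\ln K}\Big)^{1/6}\right).
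\end{equation}
\end{theorem}

Adding a worker that keeps its batch changes neither $R^*$ nor $\Rp$, so $\Gamma(K,s)$ is nondecreasing in $K$. Theorem~\ref{th:3} therefore shows that $\Gamma(K,s)\to2$ if and only if $K\to\infty$ and $s\to\infty$. It also gives $\Gamma(K,s)=2-\Theta(1/\sqrt s)$ for $s\le(\ln K/\ln\ln K)^{1/3}$.

\section{Proof of Theorem~\ref{th:1} (Geometric Lower Bound)}
For each arc $e=(v\to u)$, choose $b$ points of $A^t_v\cap A^{t+1}_u$ and call this bundle $x_e$. The bundles are disjoint. Let $x_E$ denote all the bundles, and let $Z$ denote all the other points. Fix a scheme. For collections of bundles $Y$ and $Y'$, put
\[
\sH(Y\mid Y')=\frac{H(Y\mid Y',X,Z)}{bd},
\]
and let $\sI$ be the corresponding mutual information. Then $\sH(x_e)\le1$, and
\[
Rd=H(X)\ge I(X;x_E\mid Z)=bd\,\big(|E|-\sH(x_E)\big).
\]
It is therefore enough to prove that
\begin{equation}\label{eq:goal}
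\sH(x_E)\le\big(4\delta+4/\sqrt\ell\big)|E|.
\end{equation}

Let $U_v$ be the collection of bundles on the arcs entering or leaving $v$, and let $\out(v)$ be the set of arcs leaving $v$. The batch $A^t_v$ is determined by $Z$ and the bundles on $\out(v)$. By (\ref{eq:decode}), for every $Y'$,
\begin{equation}\label{eq:dep}
\sH(U_v\mid Y')\le\sum_{e\in\out(v)}\sH(x_e\mid Y').
\end{equation}
This is the only property of the scheme that we use. The following example shows the counting on which the proof is based.

\vspace{5pt}\hrule\vspace{5pt}
\textit{\textbf{Example 1:}} Suppose that $G$ is a tree, and reveal the variables $U_w$ one at a time in any order. By the chain rule, $\sH(U_v)$ is the sum over $w$ of the information about $U_v$ gained when $U_w$ is revealed. The terms with $w=v$, summed over $v$, add up to $\sH(x_E)$. If $w\ne v$, the term is at least the information gained about $x_e$, where $e$ is the first arc on the path from $v$ to $w$. Each pair $(e,w)$ arises in this way exactly once, namely from the end of $e$ that is farther from $w$. Hence
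\[
\sum_v\sH(U_v)\ge\sH(x_E)+\sum_e\sH(x_e),
\]
and (\ref{eq:dep}) gives $\sH(x_E)=0$.
\vspace{5pt}\hrule\vspace{5pt}

In general we can do this counting only inside a ball around $v$. The two ends of an arc then use different balls, and they may disagree about which side supplied the information on $x_e$. Conditional mutual information is not monotone in the conditioning, so there is no direct way to compare their accounts. We will reveal the vertices along a Gaussian direction. Integration by parts then expresses the share of each side through conditional entropies, which are monotone.

\subsection{The Gaussian Sweep}
Let $g$ be a standard Gaussian vector in the space of the embedding, and give vertex $w$ the height $y_w=\langle g,z_w\rangle$. The heights are distinct outside a finite union of hyperplanes, and hence almost surely. All expectations in this section are over $g$. Entropies are computed with $g$ fixed.

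For a set $B$ of vertices, a vertex $w\in B$ and a collection $Y$ of bundles, let
\[
\mu(Y,B,w)=\sI\big(Y;U_w\mid U_{w'}:w'\in B,\ y_{w'}<y_w\big).
\]
Fix $\lambda>0$. For $v\in B$ and $Y\subseteq U_v$, let
\begin{equation}\label{eq:Phi}
\Phi_v(Y,B)=\int_0^\infty\lambda \mathrm e^{-\lambda\tau}\,
\sH\big(Y\mid U_w:w\in B,\ y_w<y_v-\tau\big)\,d\tau .
\end{equation}
This quantity lies in $[0,\sH(Y)]$, and it cannot increase when $B$ is enlarged. Since $Y\subseteq U_v$ and $v\in B$, we have
\begin{equation}\label{eq:mu}
\sum_{w\in B}\mu(Y,B,w)=\sH(Y),\qquad \mu(Y,B,w)=0\ \text{ if }y_w>y_v.
\end{equation}
By the chain rule, the entropy in (\ref{eq:Phi}) is the sum of $\mu(Y,B,w)$ over the $w\in B$ with $y_w\ge y_v-\tau$. Integrating over $\tau$ gives the second expression
\begin{equation}\label{eq:Phi2}
\Phi_v(Y,B)=\sum_{w\in B}\mu(Y,B,w)\,\mathrm e^{\lambda(y_w-y_v)}.
\end{equation}
For an arc $e$ with ends $v$ and $u$, in either direction, define the share of the side opposite to $v$ by
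\begin{equation}\label{eq:Psi}
\Psi_v(e,B)=\sum_{w\in B\cap T(e,u)}\mu(x_e,B,w)\,\mathrm e^{\lambda(y_w-y_v)}.
\end{equation}

\begin{claim}\label{cl:stein}
Let $e$ have ends $v$ and $u$, and let $v\in B\subseteq T(e,u)\cup T(e,v)$. Then
\[
\Big|\,\EE\,\Psi_v(e,B)-\frac1\lambda\,\EE\big[(y_u-y_v)\,\Phi_v(x_e,B)\big]\Big|\le\delta .
\]
\end{claim}
\begin{proof}
Formula (\ref{eq:Phi}) defines $\Phi=\Phi_v(x_e,B)$ for every $g$. Its integrand lies in $[0,\lambda]$. If $g$ is replaced by $g'$, the conditioning set changes only for $\tau$ in a set of measure at most $\sum_{w\in B}|\langle g-g',z_v-z_w\rangle|$. Thus $\Phi$ is a bounded Lipschitz function of $g$, and Gaussian integration by parts gives
\[
\EE\big[\langle z_u-z_v,g\rangle\,\Phi\big]=\EE\,\langle z_u-z_v,\nabla\Phi\rangle .
\]
Near any $g$ with distinct heights, the order of the vertices is constant, and so are the numbers $\mu(x_e,B,w)$. Differentiating (\ref{eq:Phi2}) there gives
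\[
\frac1\lambda\langle z_u-z_v,\nabla\Phi\rangle
=\sum_{w\in B}\mu(x_e,B,w)\,\mathrm e^{\lambda(y_w-y_v)}\,\langle z_u-z_v,z_w-z_v\rangle .
\]
By (\ref{eq:sides}), the last inner product is within $\delta$ of the indicator of $w\in T(e,u)$. The sum therefore differs from $\Psi_v(e,B)$ by at most $\delta\Phi\le\delta$.
\end{proof}

\subsection{Counting at the Vertices and at the Arcs}
Let $B_r(v)$ be the ball of radius $r$ around $v$ in $G$. For an arc $e$ with ends $u$ and $v$, let $B_r(e)=B_r(u)\cup B_r(v)$. For $1\le r\le\ell$,
\begin{equation}\label{eq:balls}
\{u,v\}\subseteq B_{r-1}(e)\subseteq B_r(v)\subseteq B_r(e)\subseteq T(e,u)\cup T(e,v),
\end{equation}
and likewise with $B_r(u)$ in the middle. The last inclusion holds because a shortest path from the set $\{u,v\}$ to any vertex avoids $e$.

\begin{claim}\label{cl:vertex}
For $1\le r\le\ell$, almost surely,
\begin{equation}\label{eq:vertex}
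\sH(x_E)\le\sum_{e=(v\to u)\in E}\Big[\Phi_v(x_e,B_r(v))-\Psi_v(e,B_r(v))-\Psi_u(e,B_r(u))\Big].
\end{equation}
\end{claim}
\begin{proof}
Fix $v$ and put $B=B_r(v)$. For an arc $e$ incident with $v$, let $u_e$ be its other end. None of the sets $B\cap T(e,u_e)$ contains $v$. These sets are also pairwise disjoint. Indeed, let $w\in B\setminus\{v\}$, and let $e'$ be the first arc of a shortest path from $v$ to $w$. This path avoids every other arc $e$ at $v$. For such an arc $w\in T(e,v)$, and so $w\notin T(e,u_e)$.

Since $x_e$ is part of $U_v$, we have $\mu(U_v,B,w)\ge\mu(x_e,B,w)$. Moreover,
\[
\mu(U_v,B,v)\ge\eta_v:=\sH(U_v\mid U_w:y_w<y_v),
\]
where $w$ now ranges over all the vertices of $G$. Using (\ref{eq:Phi2}) for the first inequality below, and (\ref{eq:dep}) with (\ref{eq:Phi}) for the second, we obtain
\[
\eta_v+\sum_{e\ni v}\Psi_v(e,B)\le\Phi_v(U_v,B)\le\sum_{e\in\out(v)}\Phi_v(x_e,B).
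\]
Now sum over $v$. By the chain rule, $\sum_v\eta_v=\sH(x_E)$.
\end{proof}

The next claim says that the three terms in (\ref{eq:vertex}) would nearly cancel if they used the same set of vertices.

\begin{claim}\label{cl:arc}
Let $e=(v\to u)$ and $B=B_r(e)$ with $1\le r\le\ell$. Almost surely,
\[
\Phi_v(x_e,B)-\Psi_v(e,B)-\Psi_u(e,B)\le\lambda\,|y_u-y_v|.
\]
\end{claim}
\begin{proof}
The two sides of $e$ partition $B$. By (\ref{eq:Phi2}) and (\ref{eq:Psi}), the left-hand side equals
\[
\sum_{w\in B\cap T(e,v)}\mu(x_e,B,w)\big(\mathrm e^{\lambda(y_w-y_v)}-\mathrm e^{\lambda(y_w-y_u)}\big).
\]
Apply (\ref{eq:mu}) at both $u$ and $v$. The weights sum to at most one, and they vanish unless $y_w\le\min(y_u,y_v)$. The claim follows because $a\mapsto \mathrm e^{\lambda a}$ is $\lambda$-Lipschitz on $a\le0$.
\end{proof}

\subsection{Averaging over the Radius}
Fix an arc $e=(v\to u)$ and put $\xi=y_u-y_v$, which is a standard normal variable. For $a\in\{u,v\}$ and $1\le r\le\ell$, let
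\[
\Delta_{a,r}=\Phi_a(x_e,B_{r-1}(e))-\Phi_a(x_e,B_r(e)).
\]
These numbers are nonnegative, and they telescope:
\begin{equation}\label{eq:tele}
\sum_{r=1}^\ell\Delta_{a,r}\le1\qquad\text{for every }g.
\end{equation}
By (\ref{eq:balls}) and the monotonicity of $\Phi_a$,
\begin{equation}\label{eq:swapPhi}
0\le\Phi_a(x_e,B_r(a))-\Phi_a(x_e,B_r(e))\le\Delta_{a,r}.
\end{equation}
Applying Claim~\ref{cl:stein} to $B_r(a)$ and to $B_r(e)$, and then using (\ref{eq:swapPhi}), gives
\begin{equation}\label{eq:swapPsi}
\EE\,\Psi_a(e,B_r(a))\ge\EE\,\Psi_a(e,B_r(e))-2\delta-\frac1\lambda\EE\big[|\xi|\,\Delta_{a,r}\big].
\end{equation}
By (\ref{eq:swapPhi}), (\ref{eq:swapPsi}) and Claim~\ref{cl:arc}, the expected contribution of $e$ to (\ref{eq:vertex}) is at most
\[
\EE\,\Delta_{v,r}+4\delta+\lambda\,\EE|\xi|+\frac1\lambda\EE\big[|\xi|(\Delta_{u,r}+\Delta_{v,r})\big].
\]
The left-hand side of (\ref{eq:vertex}) depends on neither $g$ nor $r$. Averaging over $r=1,\ldots,\ell$, and using (\ref{eq:tele}) and $\EE|\xi|=\sqrt{2/\pi}$, we get
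\[
\sH(x_E)\le\left[\frac1\ell+4\delta+\sqrt{\frac2\pi}\Big(\lambda+\frac2{\lambda\ell}\Big)\right]|E|.
\]
For $\lambda=\sqrt{2/\ell}$ the bracket equals $4\delta+1/\ell+4/\sqrt{\pi\ell}$, which is at most $4\delta+4/\sqrt\ell$. This proves (\ref{eq:goal}), and with it Theorem~\ref{th:1}.

\section{Proof of Theorem~\ref{th:2} (Random Local Shuffles)}
Let $D=\binom mk$. We first work in the \textit{independent model}, where each of the $N$ points independently picks a uniform destination among the $D$ workers at distance $k$ from its current worker. The matrix $S$ and the number $\Rp(S)$ are defined for every outcome. An outcome is \textit{balanced} if every worker receives exactly $s$ points. Conditioned on being balanced, the outcome is a random $k$-local shuffle.

\subsection{A Large Orthogonal Subgraph}
\begin{claim}\label{cl:sub}
Suppose that $\theta$ satisfies (\ref{eq:theta}) and $18\theta^{1/3}<1$. Put $\ell=\lceil\theta^{-2/3}/9\rceil$ and $\delta=12\ell\theta$. Then $\delta<1/2$ and $4\delta+4/\sqrt\ell\le18\theta^{1/3}$. In the independent model, with probability at least $1-(2s)^{-3K}$, some set of at least $N-K$ moves forms an $(\ell,\delta)$-orthogonal graph.
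\end{claim}
\begin{proof}
We have $\delta\le\frac43\theta^{1/3}+12\theta\le\frac32\theta^{1/3}$ and $4/\sqrt\ell\le12\theta^{1/3}$. This proves the two numerical statements.

Map worker $v\in\{0,1\}^m$ to $z_v=v/\sqrt k\in\mathbb R^m$. Every move then has unit length, and
\begin{equation}\label{eq:overlap}
\langle z_u-z_v,z_w-z_v\rangle=\frac1k\,\big|\{i:u_i\ne v_i,\ w_i\ne v_i\}\big|.
\end{equation}
Consider walks $u,v_0,v_1,\ldots,v_j$ with $1\le j\le\ell$, in which consecutive workers are at Hamming distance $k$. For each $j$ there are $KD^{j+1}$ of them. Call such a walk \textit{bad} if $\langle z_u-z_{v_0},z_{v_j}-z_{v_0}\rangle>\delta$.

Fix $v_0,\ldots,v_j$. The strings $v_0$ and $v_j$ differ in at most $\ell k$ positions. For a uniform choice of $u$, the strings $u$ and $v_0$ differ in a uniform set of $k$ positions. By (\ref{eq:overlap}), the walk is bad only if these two sets share at least $q=\lceil\delta k\rceil$ positions. The fraction of bad walks is thus at most
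\[
\binom kq\Big(\frac{\ell k}m\Big)^q
\le\Big(\frac{\mathrm e\,\ell k}{\delta m}\Big)^q
\le\Big(\frac{k}{\mathrm e\,\theta m}\Big)^{12\ell\theta k}
\le(2s)^{-12\ell}.
\]
Here we used $\mathrm e^2<12$ and both parts of (\ref{eq:theta}).

A \textit{witness} is a list of $j+1$ distinct points, each with a prescribed destination, whose moves are the consecutive steps of a bad walk when directions are ignored. It \textit{occurs} if all these points pick their prescribed destinations, which has probability $D^{-(j+1)}$. A given step can be made by one of $2s$ points. The sum $\Lambda$ of the probabilities of all witnesses therefore satisfies
\[
\Lambda\le K(2s)^{-12\ell}\sum_{j=1}^\ell(2s)^{j+1}\le2K(2s)^{\ell+1-12\ell}.
\]

We now use the disjointness argument of Erd\H{o}s and Tetali \cite{ET}. Let $n=\lceil K/(\ell+1)\rceil$. Witnesses that use disjoint sets of points occur independently. So the probability that some $n$ pairwise disjoint witnesses occur is at most $\Lambda^n/n!\le(\mathrm e\Lambda/n)^n$. Since $2\mathrm e(\ell+1)\le4^{\ell+1}\le(2s)^{2(\ell+1)}$ and $12\ell\ge6(\ell+1)$,
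\[
\frac{\mathrm e\Lambda}n\le2\mathrm e(\ell+1)(2s)^{\ell+1-12\ell}\le(2s)^{-3(\ell+1)}.
\]
The probability is thus at most $(2s)^{-3K}$.

Outside this event, take a maximal family of pairwise disjoint witnesses that occur, and discard their points. At most $(n-1)(\ell+1)<K$ points are discarded, and no witness occurs among the rest. If the remaining moves violated (\ref{eq:orth}) for some $e$, $v$ and $w$, then $e$ followed by a shortest path from $v$ to $w$ avoiding $e$ would be such a witness. Hence they form an $(\ell,\delta)$-orthogonal graph.
\end{proof}

\subsection{The Permutation Bound}
We use the following standard consequence of Dudley's chaining bound \cite{Dud}; see \cite[Chapters~3 and~4]{DL}. If $\mathcal F\subseteq\{0,1\}^N$ has VC dimension at most $K$, and $\varepsilon_1,\ldots,\varepsilon_N$ are independent uniform signs, then
\begin{equation}\label{eq:VC}
\EE\max_{f\in\mathcal F}\Big|\sum_{i=1}^N\varepsilon_if_i\Big|\le\frac{C_0}2\sqrt{KN}.
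\end{equation}

\begin{claim}\label{cl:perm}
In the independent model, for every $a>0$,
\[
\PP\big(\Rp>N/2+C_0\sqrt{KN}+a\big)\le \mathrm e^{-2a^2/N}.
\]
\end{claim}
\begin{proof}
For an ordering $\sigma$, let $f^\sigma_i$ be the indicator that point $i$ moves forward. Then $\Rp=\max_\sigma\sum_if^\sigma_i$. There are $KD/2$ unordered pairs of workers at distance $k$, and each contributes $s/D$ forward moves in expectation. Hence $\EE\sum_if^\sigma_i=N/2$ for every $\sigma$. As the points move independently, symmetrization gives
\[
\EE\,\Rp-\frac N2\le2\,\EE\max_\sigma\Big|\sum_i\varepsilon_if^\sigma_i\Big|.
\]
Fix the destinations. Any $K$ moves contain an undirected cycle, possibly of length two. Choose a direction around this cycle. No ordering makes the moves in that direction forward and the other moves of the cycle backward, since it would then increase all the way around. The family $\{f^\sigma\}$ thus has VC dimension less than $K$, and (\ref{eq:VC}) gives $\EE\,\Rp\le N/2+C_0\sqrt{KN}$.

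Changing one destination changes $\Rp$ by at most one. The bounded differences inequality \cite{McD} then gives $\PP(\Rp>\EE\,\Rp+a)\le \mathrm e^{-2a^2/N}$.
\end{proof}

\subsection{Conditioning on Equal Batch Sizes}
Give each worker $s$ slots. Let $Q$ be the $N\times N$ matrix whose rows are the points and whose columns are the slots. Its entry is $1/(sD)$ if the slot belongs to a possible destination of the point, and zero otherwise. This matrix is doubly stochastic. By the Egorychev--Falikman theorem \cite{Ego,Fal}, its permanent is at least $N!/N^N\ge \mathrm e^{-N}$. Each balanced outcome accounts for $(s!)^K$ nonzero terms of the permanent. Using $s!\le \mathrm e\sqrt s\,(s/\mathrm e)^s$, we obtain
\begin{equation}\label{eq:bal}
\PP(\text{balanced})=\frac{s^N\operatorname{per}Q}{(s!)^K}\ge(\mathrm e\sqrt s)^{-K}.
\end{equation}

Apply Claim~\ref{cl:perm} with $a=\sqrt{\frac32KN\ln(2s)}$, so that its failure probability is at most $(2s)^{-3K}$. If $18\theta^{1/3}<1$, apply Claim~\ref{cl:sub} as well; otherwise the bound on $R^*$ in (\ref{eq:th2}) is trivial. By (\ref{eq:bal}), the probability of either failure, given a balanced outcome, is at most
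\[
2(2s)^{-3K}(\mathrm e\sqrt s)^K\le2(\mathrm e/8)^K\le2\mathrm e^{-K}.
\]
Theorem~\ref{th:1} with $b=1$ and the identity $\sqrt{KN}=N/\sqrt s$ now give (\ref{eq:th2}).

For the last statement of the theorem, take
\[
\theta=\sqrt{\frac km}+\frac{2\ln(2s)}{k\ln(\mathrm em/k)}.
\]
This satisfies (\ref{eq:theta}), because $\ln(\mathrm e\theta m/k)\ge\frac12\ln(\mathrm em/k)$. It tends to zero, because $\ln\binom mk\le k\ln(\mathrm em/k)$. The matching inequalities $R^*\le N$ and $\Rp\ge N/2$ are in (\ref{eq:sandwich}). This proves Theorem~\ref{th:2}.

\section{Proof of Theorem~\ref{th:3} (Worst-case Ratio)}

\subsection{Achievability (Every Shuffle)}
We prove the left inequality in (\ref{eq:th3}) by combining known schemes with known facts about acyclic subgraphs. As in \cite{AT}, let $\Omega_{v,u}=S_{v,u}-\min(S_{v,u},S_{u,v})$ be the leftover matrix. We view it as a directed multigraph with $W=\sum_{v,u}\Omega_{v,u}$ arcs. At each worker its in-degree and out-degree are equal and at most $s$. Let $P$ be the sum of $\min(S_{v,u},S_{u,v})$ over unordered pairs of distinct workers. Then $\Rp(S)=P+\Rp(\Omega)$.

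The $j$ points on a directed cycle can be delivered by $j-1$ sums of consecutive points, since each worker on the cycle holds one of them \cite{YN}. Apply this to the $P$ cycles of length two and to any $\nu$ arc-disjoint directed cycles of $\Omega$, and send the other moving points uncoded. This gives $R^*\le P+W-\nu$. If $W=0$, then $R^*=\Rp(S)$. Otherwise
\begin{equation}\label{eq:ratio}
\frac{R^*}{\Rp(S)}\le\max\Big\{1,\frac{W-\nu}{\Rp(\Omega)}\Big\}.
\end{equation}

\textit{Dependence on $s$.} We adapt the argument of Berger and Shor \cite{BS}. Let the workers arrive at independent uniform times in $[0,1]$. Put each arriving worker at the front or at the back of the current list, whichever creates more forward arcs. For a worker $v$, let $a_u=\Omega_{v,u}-\Omega_{u,v}$, and let $J_v$ be the sum of $a_u$ over the workers $u$ that arrive before $v$. The final list has $W/2+\frac12\sum_v|J_v|$ forward arcs.

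Condition on the arrival time $\tau$ of $v$, and put $\beta=\tau(1-\tau)$ and $\kappa=\sum_ua_u^2$. Since $\sum_ua_u=0$, we can write $J_v=\sum_ua_u(\chi_u-\tau)$ with independent Bernoulli$(\tau)$ variables $\chi_u$. Thus
\[
\EE J_v^2=\beta\kappa,\qquad
\EE J_v^4\le\beta\sum_ua_u^4+3\beta^2\sum_{u\ne u'}a_u^2a_{u'}^2\le\beta\kappa^2 .
\]
H\"older's inequality $\EE J_v^2\le(\EE|J_v|)^{2/3}(\EE J_v^4)^{1/3}$ gives $\EE|J_v|\ge\beta\sqrt\kappa$. Averaging over $\tau$ gives $\EE|J_v|\ge\sqrt\kappa/6$.

The total degree of $v$ in $\Omega$ is $\deg v=\sum_u|a_u|\le2s$. The $a_u$ are integers, so $\sqrt\kappa\ge\sqrt{\deg v}\ge\deg v/\sqrt{2s}$. The degrees sum to $2W$, and hence
\[
\Rp(\Omega)\ge\frac W2+\frac W{6\sqrt{2s}}.
\]
By (\ref{eq:ratio}) with $\nu=0$,
\begin{equation}\label{eq:ups}
2-\Gamma(K,s)\ge\frac2{1+3\sqrt{2s}}\ge\frac1{3\sqrt s}.
\end{equation}

\textit{Dependence on $K$.} We use the following theorem of Even, Naor, Schieber and Sudan \cite{ENSS}, which builds on \cite{Sey95}. There is a number $\alpha=O(\ln K\ln\ln K)$, with $\alpha\ge1$, such that the following holds in every weighted directed graph on $K$ vertices. Give the arcs nonnegative lengths so that each directed cycle has length at least one. Then some set of arcs meets all directed cycles and has weight at most $\alpha$ times the weighted sum of the lengths.

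Repeatedly remove from $\Omega$ a directed cycle with at most $8\alpha$ arcs, until none is left. Suppose first that at least $W/8$ arcs are removed. Then we may take $\nu\ge W/(64\alpha)$. Since $\Rp(\Omega)\ge W/2$, the ratio in (\ref{eq:ratio}) is at most $2-1/(32\alpha)$.

Otherwise more than $7W/8$ arcs remain. Give each of them length $1/(8\alpha)$. By the quoted theorem, deleting at most one eighth of them leaves an acyclic graph. Then $\Rp(\Omega)\ge(7/8)^2W>3W/4$, and the ratio is at most $4/3$.

In both cases the ratio is at most $2-1/(32\alpha)$. Together with (\ref{eq:ups}), this proves the left inequality in (\ref{eq:th3}).

\subsection{Converse (A Shuffle with Ratio Close to Two)}
Since $\Gamma\ge1$, we may enlarge $C$ and assume that $K$ and $s$ exceed a large absolute constant. Put
\[
m=\lfloor\log_2K\rfloor,\quad K_0=2^m,\quad s_0=\min(s,m),\quad N_0=s_0K_0,\quad
k=\big\lceil\sqrt{m\ln(2m)}\,\big\rceil,\quad\theta=k/m.
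\]
Then $k\le m$ and $18\theta^{1/3}<1$. Condition (\ref{eq:theta}) holds for batch size $s_0$, because $\mathrm e^{k^2/m}\ge2m\ge2s_0$.

Consider the independent model with $K_0$ workers and batch size $s_0$. To avoid the logarithm in (\ref{eq:th2}), we repair the batch sizes instead of conditioning on them. The number $n_v$ of points that choose worker $v$ has mean $s_0$ and variance at most $s_0$. So the total overflow
\[
F=\sum_v\max(n_v-s_0,0)=\frac12\sum_v|n_v-s_0|
\]
has mean at most $N_0/(2\sqrt{s_0})$. Consider the following three events:

$\bullet$ $F\le2N_0/\sqrt{s_0}$;

$\bullet$ the orthogonal graph of Claim~\ref{cl:sub} exists;

$\bullet$ $\Rp\le N_0/2+(C_0+1)N_0/\sqrt{s_0}$.

\noindent By Markov's inequality and Claims~\ref{cl:sub} and~\ref{cl:perm}, they fail with probabilities at most $1/4$, $1/8$ and $\mathrm e^{-2}$. Fix an outcome in which all three hold.

Redirect $F$ points from overfull workers to underfull ones, so that every worker receives $s_0$ points. This increases $\Rp$ by at most $F$. Delete the redirected moves from the orthogonal graph. It keeps at least $N_0-K_0-F\ge(1-3/\sqrt{s_0})N_0$ arcs.

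Finally, replace each point by $b=\lfloor s/s_0\rfloor$ points that make the same move. Add points and workers that do not take part in any move, until there are $K$ workers with batch size $s$. The permutation bound is multiplied by $b$. Theorem~\ref{th:1}, with this value of $b$, gives
\[
\Gamma(K,s)\ge\frac{(1-18\theta^{1/3})(1-3/\sqrt{s_0})}{\frac12+(C_0+3)/\sqrt{s_0}}
\ge2-O\big(\theta^{1/3}+s_0^{-1/2}\big).
\]
Here $\theta=O(\sqrt{\ln\ln K/\ln K})$ and $s_0^{-1/2}\le s^{-1/2}+m^{-1/2}$. This proves the right inequality in (\ref{eq:th3}), and with it Theorem~\ref{th:3}.

\section{Conclusion}
With no excess storage, the permutation bound is exact for the worst-case shuffle, but on other shuffles it can be improved by a factor arbitrarily close to two, which is the most possible. In the range of Theorem~\ref{th:2}, this happens for almost all local shuffles on the hypercube. For these shuffles uncoded delivery is asymptotically optimal among all codes, for data points of any size.

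Two questions are not settled here. For large batches, Theorem~\ref{th:3} places $2-\Gamma(K,s)$ between $(\ln K)^{-1-o(1)}$ and $(\ln K)^{-1/6+o(1)}$, and we do not know the correct exponent. Our converse also needs a locally orthogonal embedding, and we make no claim about a shuffle drawn uniformly from all shuffles.

\end{document}
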